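\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Ii}{\mathbf{1}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\overset{d}{\to}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE \bf Minimax rates for local distribution functions under functional dependence}\\[2mm]
Claude. Autonomous unpublished manuscript
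\end{center}

\begin{abstract}
We study how fast the marginal distribution function of a real-valued locally stationary process can be estimated in the supremum norm at a fixed interior time point. As in the work of Phandoidaen and Richter, local stationarity is defined by an $L^p$ coupling, the marginal distribution functions are Lipschitz, and the functional dependence measure satisfies $\delta_{2s}(k)=O(k^{-\alpha})$ with $s\le\frac12$, $\alpha>\frac1s$. We prove lower and upper minimax bounds. They agree up to constants in their case $p=2s$, and for every other finite $p$ with at most one exception, where they differ by a logarithm. For all these parameters and every deterministic bandwidth, the localized empirical distribution function (EDF) misses the minimax rate by a power of $n$. The upper bound is attained by a linear estimator, tuned to the exponents of the model, which uses shorter time windows on finer spatial scales. A version of it has the same Gaussian limit as the localized EDF and allows polynomially larger bandwidths.
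\end{abstract}

\section{Introduction}
\label{sec_intro}

The distribution of a locally stationary process changes over time, but near each rescaled time point $v$ the process is close to a stationary one (cf.\ \cite{DRW}). The usual estimator of the distribution function $G(\cdot,v)$ of this stationary process is the localized empirical distribution function (EDF)
\begin{equation}
\hat G_{n,h}(x,v):=\frac1{nh}\sum_{i=1}^nK\Big(\frac{i/n-v}{h}\Big)\Ii_{\{X_i\le x\}},\label{def_edf}
\end{equation}
with a kernel $K$ and a bandwidth $h$. Phandoidaen and Richter \cite[(2.2)]{PR} motivate their empirical process theory by the limit theorem
\begin{equation}
\big[\sqrt{nh}\big(\hat G_{n,h}(x,v)-G(x,v)\big)\big]_{x\in\R}\dto\big[\G(x)\big]_{x\in\R}.\label{goal}
\end{equation}
Their Corollary 2.6 deals with the stochastic part of \eqref{goal} under polynomially decaying dependence. The earlier result \cite{MZZ} needs geometric decay. In this paper we ask which accuracy can be reached under the assumptions of \cite{PR}, by \eqref{def_edf} or by any other method.

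In several related problems a single time window is optimal, cf.\ \cite{MU} and \cite{DMP}. The setting of \cite{PR} is different because it combines a nonsmooth target with a definition of local stationarity by moments. The moment condition allows a small amount of mass to cross a given threshold quickly, while the bulk of the distribution has to move slowly. We will see that one bandwidth cannot serve both effects.

Dependence is quantified as in \cite{Wu05}. Let $\eps_i$, $i\in\Z$, be i.i.d.\ random vectors. We write $\sA_i$ for the sequence $(\eps_i,\eps_{i-1},\dots)$ and also for the $\sigma$-field it generates. The observations are real-valued and of the form $X_i=J_{i,n}(\sA_i)$, $i=1,\dots,n$, with measurable $J_{i,n}$. Replacing $\eps_{i-k}$ by an independent copy turns $X_i$ into $X_i^{*(i-k)}$, and the functional dependence measure is
\[
\delta^X_\nu(k):=\max_{i=1,\dots,n}\big\|X_i-X_i^{*(i-k)}\big\|_\nu,\qquad \|Y\|_\nu:=\E[|Y|^\nu]^{1/\nu}.
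\]
We assume local stationarity in $L^p$, Lipschitz marginal distribution functions and the decay of $\delta^X_{2s}$ required in \cite{PR} (Assumption \ref{ass}). Under these conditions we obtain the following results.
\begin{itemize}
\item We find the minimax rate for $G(\cdot,v)$, up to a factor $\log n$ at one critical value of $p$ which lies outside the range of \cite[Corollary 2.6]{PR}. Within that range, the rate depends on the decay exponent of $\delta_{2s}^X$, although the process has short memory.
\item We find the best rate of the localized EDF, which is slower by a power of $n$. Neither other weights in time nor smoothing in $x$ with one set of nonnegative weights removes the loss.
\item We give the exact bandwidth condition for \eqref{goal} when $K\ge0$, and an estimator which has the same limit for larger bandwidths.
\end{itemize}

Section \ref{sec_main} contains the main result, Theorem \ref{thm_minimax}, its consequences for the localized EDF and a comparison with earlier work. Section \ref{sec_clt} is about functional convergence. The maximal inequality behind the upper bounds is stated in Section \ref{sec_max}, and Section \ref{sec_concl} concludes. All proofs are in the Appendix.

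We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, and $x_+:=x\vee0$. For bounded measurable $F:\R\to\R$ and $\ell>0$, let $\|F\|_\infty:=\sup_x|F(x)|$ and
\[
\omega(F,\ell):=\sup_{|x-y|\le\ell}|F(x)-F(y)|,\qquad A_\ell F(x):=\frac1\ell\int_x^{x+\ell}F(y)\,dy.
\]
The time point $v\in(0,1)$ is fixed, and we abbreviate $G:=G(\cdot,v)$ and $\hat G_{n,h}:=\hat G_{n,h}(\cdot,v)$. The kernel $K$ is Lipschitz, vanishes outside $[-\frac12,\frac12]$ and has integral one. Positive constants $c,C$ may change from line to line. They, and the meaning of ``large $n$'', depend only on $v$, $K$ and the parameters in Assumption \ref{ass}.

\section{Minimax rates under functional dependence and application to the localized empirical distribution function}
\label{sec_main}

Fix $p\in(0,\infty)$, $\varsigma\in(0,1]$, $s\in(0,\frac12]$, $\alpha>\frac1s$ and $C_X,C_\delta,L_G>0$.

\begin{assum}\label{ass}\leavevmode
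\begin{enumerate}
\item[(i)] There are stationary processes $\tilde X_i(u)=J(\sA_i,u)$ such that for $i=1,\dots,n$ and $u,u'\in[0,1]$,
\[
\|X_i-\tilde X_i(\tfrac in)\|_p\le C_Xn^{-\varsigma},\qquad\|\tilde X_i(u)-\tilde X_i(u')\|_p\le C_X|u-u'|^\varsigma .
\]
\item[(ii)] The functions $G_i(x):=\IP(X_i\le x)$ and $G(x,v):=\IP(\tilde X_0(v)\le x)$ are Lipschitz in $x$ with constant $L_G$.
\item[(iii)] $\delta^X_{2s}(k)\le C_\delta k^{-\alpha}$ for all $k\ge1$.
\end{enumerate}
\end{assum}

Let $\sP_n$ be the class of all models which satisfy Assumption \ref{ass}. Our upper bounds hold on $\sP_n$. The lower bounds hold already on a subclass $\sP_n^\circ$. It consists of the models in which $|X_i|\le6/L_G$, and $X_i$ and $\tilde X_i(v)$ are Markov chains whose transition distribution functions are $L_G$-Lipschitz in the current state. For $p=2s$, the models in $\sP_n^\circ$ meet all hypotheses of \cite[Corollary 2.6]{PR}, and those hypotheses imply Assumption \ref{ass}.

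The rates are described by
\begin{equation}
\beta:=2s\alpha-1>1,\qquad\gamma:=\frac{\varsigma p}{p+1},\qquad a:=1+\frac1\beta+\frac1\gamma,\qquad r_n:=n^{-1/a}\vee n^{-\varsigma/(2\varsigma+1)}.\label{def_rate}
\end{equation}
The first term of $r_n$ dominates if $\frac1\beta+\frac1{\varsigma p}>1$, and the second if $\frac1\beta+\frac1{\varsigma p}<1$. In these two cases put $\bar r_n:=r_n$. In the \emph{critical case} $\frac1\beta+\frac1{\varsigma p}=1$, put $\bar r_n:=r_n\log n$.

\begin{thm}\label{thm_minimax}
The following holds for large $n$.
\begin{enumerate}
\item[(i)] Every estimator $T=T(X_1,\dots,X_n)$ satisfies
\[
\sup_{\sP_n^\circ}\IP\big(|T-G(0,v)|\ge c\,r_n\big)\ge\frac14 .
\]
\item[(ii)] The estimator $\check G_n$ defined in \eqref{def_multi} satisfies
\[
\sup_{\sP_n}\E\|\check G_n-G\|_\infty\le C\,\bar r_n .
\]
\end{enumerate}
\end{thm}

For $p\le1$ we always have $\frac1\beta+\frac1{\varsigma p}>1$. In the setting of \cite[Corollary 2.6]{PR}, the minimax rate is therefore exactly
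\[
n^{-1/a},\qquad a=1+\frac1{2s\alpha-1}+\frac{2s+1}{2s\varsigma},
\]
both at a fixed threshold and uniformly over all thresholds.

The exponent $a$ has a simple meaning. By Assumption \ref{ass}(i), a piece of the distribution with mass and width $\ell$ can move by its own width within the rescaled time $\ell^{1/\gamma}$. By (iii), the process may visit this piece in runs of length $\ell^{-1/\beta}$. The expected number of runs during the move is then of order $n\ell^a$. If this number is small, the move is not observed.

\subsection{A multiscale estimator}

Put $\kappa:=\varsigma(p\wedge1)$, $\ell_j:=2^{-j}$ and $j_n:=\lfloor a^{-1}\log_2n\rfloor$. The operators
\[
D_0:=A_1,\qquad D_j:=A_{\ell_j}-A_{\ell_{j-1}},\quad j\ge1,
\]
split a function into its details on the spatial scales $\ell_j$. We estimate each detail of $G$ with its own bandwidth:
\begin{equation}
\check G_n:=\sum_{j=0}^{j_n}D_j\hat G_{n,h_j},\qquad h_j:=\ell_j^{1/\gamma}\big(n\ell_j^a\big)^{-1/(2\kappa+1)}.\label{def_multi}
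\end{equation}
Since $\kappa>\gamma$ and $\beta>1$, the bandwidths decrease geometrically:
\begin{equation}
h_j=n^{-1/(2\kappa+1)}\,2^{-j\tau},\qquad\tau:=\frac{2\kappa/\gamma-1-1/\beta}{2\kappa+1}>0.\label{h_geom}
\end{equation}
Fine details may change quickly and need a short window. They involve only a small part of the mass, so their stochastic error remains small on such a window. If a monotone estimator is wanted, one can use $x\mapsto0\vee(1\wedge\sup_{y\le x}\check G_n(y))$, whose uniform error is not larger.

\subsection{Application to the localized empirical distribution function}

The estimator \eqref{def_multi} pools information across thresholds, and it uses several bandwidths. The next result shows that dropping either feature costs a power of $n$.

\begin{thm}\label{thm_edf}
Let $n$ be large and let $T$ be an estimator of one of the following two types:
\begin{enumerate}
\item[(a)] $T$ is a function of $\Ii_{\{X_1\le0\}},\dots,\Ii_{\{X_n\le0\}}$;
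\item[(b)] $T=\sum_{i=1}^nw_i\Phi(X_i)$ with deterministic $w_i\ge0$, $\sum_iw_i=1$, and a deterministic bounded measurable function $\Phi$, all of which may depend on $n$.
\end{enumerate}
Then
\[
\sup_{\sP_n^\circ}\E|T-G(0,v)|\ge c\,n^{-1/(2+1/\gamma)}.
\]
For $h=n^{-1/(2\gamma+1)}$, we have $\sup_{\sP_n}\E\|\hat G_{n,h}-G\|_\infty\le Cn^{-1/(2+1/\gamma)}$.
\end{thm}

Type (a) contains $\hat G_{n,h}(0,v)$ for every kernel and deterministic bandwidth, as well as local polynomial and local logistic fits to the indicators. Type (b) contains the versions of \eqref{def_edf} with $K\ge0$ in which the indicator is smoothed. Since $2+\frac1\gamma>a\vee(2+\frac1\varsigma)$, all of them are polynomially slower than $\check G_n$. Table \ref{table_rates} gives two examples.

\renewcommand{\arraystretch}{1.7}
\begin{table}[h!]
\centering
\begin{tabular}{l|l|l}
& $p=1$, $\alpha>2$ & $p=2$, $\alpha>3$\\ \hline\hline
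localized EDF with the best bandwidth & $n^{-1/4}$ & $n^{-2/7}$\\ \hline
minimax rate, attained by $\check G_n$ & $n^{-(\alpha-1)/(3\alpha-2)}$ & $n^{-1/3}$
\end{tabular}
\caption{Exact orders of the maximal risk over $\sP_n$ for $\varsigma=1$ and $s=\frac12$. The case $p=1$ belongs to the setting of \cite[Corollary 2.6]{PR}.}
\label{table_rates}
\end{table}

\subsection{Comparison with other results on time-varying distributions}

The papers \cite{MZZ} and \cite{PR} prove limit theorems for the localized EDF. We are not aware of an earlier minimax bound under Assumption \ref{ass}, or of an estimator known to improve on \eqref{def_edf} there.

Tinio, Alaya and Bouzebda \cite{TAB} bound the Wasserstein error of a Nadaraya--Watson estimator for absolutely regular locally stationary processes. They assume in addition that the conditional distribution function is Lipschitz in time. The analogous condition here is $\|G_i-G\|_\infty\le C(|\frac in-v|+\frac1n)^\varsigma$. It holds in many regular models and gives \eqref{def_edf} the rate $n^{-\varsigma/(2\varsigma+1)}$. By Theorem \ref{thm_minimax}, this rate can be had without the extra condition if $\frac1\beta+\frac1{\varsigma p}<1$, and cannot if $\frac1\beta+\frac1{\varsigma p}>1$.

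The closest minimax results concern independent data. Mazzetto and Upfal \cite{MU} measure drift and loss in the same metric, total variation or $L^2$, and show that one window is optimal. Dombry, Modeste and Pic \cite{DMP} obtain optimality of local averages for distributional regression under Wasserstein loss. Tang and Yang \cite{TY} estimate conditional laws with H\"older densities under integral probability metrics. Their rates also combine a regression term with a term coming from fine scales. In our problem the drift is controlled in a transport metric, the loss is the Kolmogorov distance, and the fine-scale term is governed by the dependence.

Several of the underlying ideas are known. Multiscale expansions are used in \cite{TY}, and a change between a dense and a sparse regime is familiar from \cite{DJKP}. Smoothed indicators are combined with telescoping sums in multilevel Monte Carlo methods \cite{GNR}. The exponent $\frac p{p+1}$ in $\gamma$ is the usual price for passing from an $L^p$ coupling to indicators, cf.\ \cite{Avi}. Markov chains with long stays in small sets are a classical source of counterexamples, cf.\ \cite{DMR}.

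\section{A functional central limit theorem for larger bandwidths}
\label{sec_clt}

The gain in accuracy does not change the limit distribution. For a bandwidth $h=h(n)$, let
\[
\check G_{n,h}:=\sum_{j=0}^{j_n}D_j\hat G_{n,h\wedge h_j}.
\]
Let $\G$ be the limit process of \cite[Corollary 2.6]{PR}. It is centered Gaussian with
\[
\Cov(\G(x),\G(y))=\int K(t)^2dt\cdot\sum_{k\in\Z}\Cov\big(\Ii_{\{\tilde X_0(v)\le x\}},\Ii_{\{\tilde X_k(v)\le y\}}\big).
\]

\begin{thm}\label{thm_clt}
Let Assumption \ref{ass} hold for every $n$, with the same innovations and the same function $J$. Let $h\to0$ and $nh\to\infty$. Then the following holds in $\ell^\infty(\R)$.
\begin{enumerate}
\item[(i)] $\sqrt{nh}(\hat G_{n,h}-\E\hat G_{n,h})\dto\G$.
\item[(ii)] If $nh^{1+2\gamma}\to0$, then \eqref{goal} holds. Conversely, there is one array of independent observations satisfying the assumptions for which \eqref{goal} fails whenever $K\ge0$ and $nh^{1+2\gamma}\not\to0$.
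\item[(iii)] If $\sqrt{nh}\,\bar r_n\to0$, then $\sqrt{nh}(\check G_{n,h}-G)\dto\G$.
\end{enumerate}
\end{thm}

Part (i) is the conclusion of \cite[Corollary 2.6]{PR}, obtained here without any condition on the conditional distribution function. In the second example of Table \ref{table_rates}, part (ii) needs $h=o(n^{-3/7})$, while part (iii) needs only $h=o(n^{-1/3})$. The range in (iii) is essentially the largest possible. If $\sqrt{nh}\,r_n\to\infty$, then by Theorem \ref{thm_minimax}(i) no estimator has an error of order $(nh)^{-1/2}$ uniformly over $\sP_n^\circ$.

\section{Maximal inequalities for indicators under functional dependence}
\label{sec_max}

To match the lower bound, we need to control the oscillation of the empirical process on intervals of mass $\ell$ without any loss. The distance $V_n$ of \cite[Table 1]{PR} gives the indicator of such an interval the squared size $\ell^{1-1/(s\alpha)}=\ell^{1-2/(\beta+1)}$, and the chaining adds logarithms. We obtain the smaller quantity $\ell^{1-1/\beta}$ with no logarithm. Oscillation bounds under conditions on the one-step conditional law can be found in \cite{Wu06}.

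The first step is a bound for all cells of a partition at once. Throughout, intervals have the form $(y,z]\cap\R$ with $-\infty\le y<z\le\infty$.

\begin{lem}\label{lem_forecast}
Let Assumption \ref{ass}(ii) and (iii) hold. For disjoint intervals $I_1,\dots,I_M$, all $i$ and all $m\ge1$,
\[
\E\sum_{k=1}^M\big(\IP(X_i\in I_k\mid\sA_{i-m})-\IP(X_i\in I_k)\big)^2\le Cm^{-\beta}.
\]
\end{lem}

For $M=1$ this is the standard comparison of the Kolmogorov distance with a coupling distance, cf.\ \cite{DP}. What matters here is that $C$ does not depend on $M$.

\begin{thm}\label{thm_modulus}
Let Assumption \ref{ass}(ii) and (iii) hold. Let $W\subset\{1,\dots,n\}$ have $N\ge1$ elements, let $|w_i|\le1$, and put
\[
S(x):=\sum_{i\in W}w_i\big(\Ii_{\{X_i\le x\}}-G_i(x)\big),\qquad\bar G:=\frac1N\sum_{i\in W}G_i .
\]
Then for $0<\ell\le1$,
\[
\E\sup_{|\bar G(x)-\bar G(y)|\le\ell}|S(x)-S(y)|\le C\Big(\sqrt{N\ell^{1-1/\beta}}+N^{1/(1+\beta)}\Big).
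\]
In particular, $\E\|S\|_\infty\le C\sqrt N$.
\end{thm}

\begin{rem}
Take the stationary chain from the proof of Theorem \ref{thm_minimax}(i) with $\ell=cN^{-\beta/(1+\beta)}$, $c$ small and $N$ large. With probability at least $\frac12$, it avoids an interval of mass $\ell$ during $N$ consecutive steps. So the term $N^{1/(1+\beta)}$ cannot be removed. The construction works for every $\beta>0$, and $N^{1/(1+\beta)}$ is of larger order than $\sqrt N$ if $\beta<1$. Hence, for bounds which are uniform over the model class, the threshold $\frac1s$ in the condition $\alpha>\frac1s$ of \cite{PR} cannot be lowered.
\end{rem}

\section{Conclusion}
\label{sec_concl}

Under the assumptions of \cite[Corollary 2.6]{PR}, the localized EDF has the worst-case rate $n^{-1/(2+1/\gamma)}$. This can be improved to $n^{-1/(1+1/\beta+1/\gamma)}$ and no further. The gap closes only as $\alpha$ approaches the threshold $\frac1s$. If local stationarity holds with sufficiently many moments, the classical rate $n^{-\varsigma/(2\varsigma+1)}$ is attainable and optimal.

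We have not determined the power of the logarithm in the critical case. Our bandwidths use the values of $p$, $\varsigma$ and $\beta$, and we have treated neither adaptation to these values, nor multivariate observations, nor uniformity in $v$.

\begin{thebibliography}{99}\small
\bibitem{Avi} R. Avikainen. On irregular functionals of SDEs and the Euler scheme. \emph{Finance Stoch.}, 13:381--401, 2009.
\bibitem{DRW} R. Dahlhaus, S. Richter and W. B. Wu. Towards a general theory for nonlinear locally stationary processes. \emph{Bernoulli}, 25:1013--1044, 2019.
\bibitem{DMV} J. Dedecker, F. Merlev\`ede and D. Voln\'y. On the weak invariance principle for non-adapted sequences under projective criteria. \emph{J. Theoret. Probab.}, 20:971--1004, 2007.
\bibitem{DP} J. Dedecker and C. Prieur. New dependence coefficients. Examples and applications to statistics. \emph{Probab. Theory Related Fields}, 132:203--236, 2005.
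\bibitem{DMP} C. Dombry, T. Modeste and R. Pic. Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975, 2023.
\bibitem{DJKP} D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard. Density estimation by wavelet thresholding. \emph{Ann. Statist.}, 24:508--539, 1996.
\bibitem{DMR} P. Doukhan, P. Massart and E. Rio. The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 30:63--82, 1994.
\bibitem{GNR} M. B. Giles, T. Nagapetyan and K. Ritter. Multilevel Monte Carlo approximation of distribution functions and densities. \emph{SIAM/ASA J. Uncertain. Quantif.}, 3:267--295, 2015.
\bibitem{Han} E. J. Hannan. The central limit theorem for time series regression. \emph{Stochastic Process. Appl.}, 9:281--289, 1979.
\bibitem{HNVW} T. Hyt\"onen, J. van Neerven, M. Veraar and L. Weis. \emph{Analysis in Banach Spaces, Volume I}. Springer, 2016.
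\bibitem{MZZ} U. Mayer, H. Z\"ahle and Z. Zhou. Functional weak limit theorem for a local empirical process of non-stationary time series and its application. \emph{Bernoulli}, 26:1891--1911, 2020.
\bibitem{MU} A. Mazzetto and E. Upfal. Nonparametric density estimation under distribution drift. arXiv:2302.02460, 2023.
\bibitem{PU} M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. \emph{Ann. Probab.}, 33:798--815, 2005.
\bibitem{PR} N. Phandoidaen and S. Richter. Empirical process theory for nonsmooth functions under functional dependence. arXiv:2108.08512, 2021.
\bibitem{TY} R. Tang and Y. Yang. Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504, 2025.
\bibitem{TAB} J. N. G. Tinio, M. Z. Alaya and S. Bouzebda. Bounds in Wasserstein distance for locally stationary processes. arXiv:2412.03414, 2024.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
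\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Wu05} W. B. Wu. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA}, 102:14150--14154, 2005.
\bibitem{Wu06} W. B. Wu. Oscillations of empirical distribution functions under dependence. arXiv:math/0612692, 2006.
\end{thebibliography}

\section{Appendix}

The upper bounds in Section \ref{app_main} use Theorem \ref{thm_modulus}, which is proved independently in Section \ref{app_max}.

\subsection{Proofs of Section \ref{sec_main}}
\label{app_main}

\subsubsection{Upper bounds}

Let $\sigma_h:=\frac1{nh}\sum_{i=1}^nK(\frac{i/n-v}h)$. We decompose
\begin{equation}
\hat G_{n,h}-G=\zeta_h+B_h+(\sigma_h-1)G,\qquad\zeta_h:=\hat G_{n,h}-\E\hat G_{n,h},\quad B_h:=\E\hat G_{n,h}-\sigma_hG.\label{decomp}
\end{equation}

\begin{lem}\label{lem_biasvar}
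Let Assumption \ref{ass} hold, $\frac1n\le h\le v\wedge(1-v)$ and $0<\ell\le1$. Then $|\sigma_h-1|\le C/(nh)$ and
\begin{align}
\E\|\zeta_h\|_\infty&\le\frac C{\sqrt{nh}}, & \E\,\omega(\zeta_h,\ell)&\le C\Big\{\Big(\frac{\ell^{1-1/\beta}}{nh}\Big)^{1/2}+(nh)^{-\beta/(1+\beta)}\Big\},\label{var}\\
\|B_h\|_\infty&\le Ch^\gamma, & \|A_\ell B_h\|_\infty&\le C\ell\big(h\ell^{-1/\gamma}\big)^\kappa.\label{bias}
\end{align}
\end{lem}

\begin{proof}
The number $\sigma_h$ is a Riemann sum of the Lipschitz function $K$ with mesh $1/(nh)$, which gives the first claim. The window $W:=\{i:|\frac in-v|\le\frac h2\}$ has between $1$ and $2nh$ elements, and $|x-y|\le\ell$ implies $|\bar G(x)-\bar G(y)|\le1\wedge L_G\ell$. So \eqref{var} follows from Theorem \ref{thm_modulus}.

The function $B_h$ is a linear combination of $G_i-G$, $i\in W$, and the absolute values of the coefficients sum to at most $C$. It suffices to prove \eqref{bias} for each $G_i-G$. The distance $d_i:=|X_i-\tilde X_i(v)|$ satisfies $\|d_i\|_p\le Ch^\varsigma$. Since $(\varsigma-\gamma)p=\gamma$, Markov's inequality gives
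\begin{equation}
\IP\big(\Ii_{\{X_i\le x\}}\ne\Ii_{\{\tilde X_i(v)\le x\}}\big)\le2L_Gh^\gamma+\IP(d_i>h^\gamma)\le Ch^\gamma.\label{indic}
\end{equation}
This proves the first bound in \eqref{bias}.

With $\rho:=h^\varsigma\ell^{-1-1/p}$, the right-hand side of the second bound is $C\ell\rho^{p\wedge1}$. If $\rho>1$, the claim follows from the first bound because $h^\gamma=\ell\rho^{p/(p+1)}$. Let $\rho\le1$. We have
\[
A_\ell(G_i-G)(x)=\E\big[\phi(X_i)-\phi(\tilde X_i(v))\big],
\]
where $\phi$ equals $1$ on $(-\infty,x]$, equals $0$ on $[x+\ell,\infty)$ and is linear in between. The integrand is bounded in modulus by $1\wedge(d_i/\ell)$. For $p\le1$ we obtain the bound $\E(d_i/\ell)^p\le C\ell\rho^p$. For $p>1$, note that the integrand vanishes if $d_i\le\ell$ and $\tilde X_i(v)\notin[x-\ell,x+2\ell]$. H\"older's inequality then gives the bound
\[
\IP(d_i>\ell)+\ell^{-1}\|d_i\|_p(3L_G\ell)^{1-1/p}\le C\ell\rho^p+C\ell\rho\le C\ell\rho.\qedhere
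\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_minimax}(ii)]
For $0\le j\le j_n$ we have $n\ell_j^a\ge1$, and therefore
\begin{equation}
nh_j=\ell_j^{-1-1/\beta}\big(n\ell_j^a\big)^{2\kappa/(2\kappa+1)}\ge\ell_j^{-1-1/\beta}\ge1.\label{nh}
\end{equation}
Together with \eqref{h_geom}, this shows that Lemma \ref{lem_biasvar} applies to all $h_j$ for large $n$. The bandwidths were chosen such that
\[
e_j:=\ell_j\big(n\ell_j^a\big)^{-\kappa/(2\kappa+1)}=\ell_j\big(h_j\ell_j^{-1/\gamma}\big)^\kappa=\Big(\frac{\ell_j^{1-1/\beta}}{nh_j}\Big)^{1/2}.
\]
By \eqref{nh}, both $(nh_j)^{-\beta/(1+\beta)}$ and $\ell_j/(nh_j)$ are at most $e_j$.

We have $\|D_0F\|_\infty\le\|F\|_\infty$. For $j\ge1$, the inequality $\|A_\ell F-F\|_\infty\le\omega(F,\ell)$ gives $\|D_jF\|_\infty\le3\omega(F,\ell_j)$. In particular, $\|D_jG\|_\infty\le C\ell_j$ for all $j\ge0$. We apply $D_j$ to \eqref{decomp} and use \eqref{var} for $\zeta_{h_j}$. For $B_{h_j}$ we use the second bound in \eqref{bias} with $\ell_j$ and, if $j\ge1$, with $\ell_{j-1}$. This yields
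\begin{equation}
\E\big\|D_j(\hat G_{n,h_j}-G)\big\|_\infty\le Ce_j.\label{level}
\end{equation}
Since $\sum_{j\le j_n}D_j=A_{\ell_{j_n}}$ and $\ell_{j_n}\le2n^{-1/a}$,
\[
\E\|\check G_n-G\|_\infty\le C\sum_{j=0}^{j_n}e_j+2L_Gn^{-1/a}.
\]
The numbers $e_j=n^{-\kappa/(2\kappa+1)}\ell_j^{1-a\kappa/(2\kappa+1)}$ form a geometric sequence. If $a>2+\frac1\kappa$, their sum is at most $Ce_{j_n}\le Cn^{-1/a}$. This case contains all $p\le1$, since then $a=1+\frac1\beta+\frac1\varsigma+\frac1\kappa$. In the remaining cases we thus have $\kappa=\varsigma$ and $e_0=n^{-\varsigma/(2\varsigma+1)}$. The sum is at most $Ce_0$ if $a<2+\frac1\varsigma$. It equals $(j_n+1)e_0$ if $a=2+\frac1\varsigma$, which is the critical case. Hence
\begin{equation}
\sum_{j=0}^{j_n}e_j\le C\bar r_n,\label{sum_e}
\end{equation}
and the claim follows.
\end{proof}

\subsubsection{Lower bounds}

Multiplying the data by $L_G/2$ only changes the constants of the model. We may therefore assume $L_G=2$, with arbitrary $C_X,C_\delta>0$. In all examples, $\eps_i=(U_i,V_i)$ is uniform on $[0,1]^2$ and $X_i:=\tilde X_i(\frac in)$.

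We use Le Cam's two-point argument (cf.\ \cite[Chapter 2]{Tsy}). Suppose that the laws of the data under two models have total variation distance at most $\frac12$, and that the values of $G(0,v)$ differ by $d$. Then, under one of the two models, any given estimator makes an error of at least $d/2$ with probability at least $\frac14$.

\begin{proof}[Proof of Theorem \ref{thm_minimax}(i)]
\emph{Step 1: the rate $n^{-1/a}$.} Let $0<\ell\le\frac12$ and $q\ge1$. Define a stationary chain by
\[
\eta_i:=\begin{cases}1,&V_i\le\ell/q,\\0,&\ell/q<V_i\le1/q,\\ \eta_{i-1},&V_i>1/q.\end{cases}
\]
Almost surely, $\eta_i$ is determined by the last $V_j\le1/q$ with $j\le i$, so it is a function of $\sA_i$. We have $\IP(\eta_i=1)=\ell$ and $\IP(\eta_i\ne\eta_{i-1})\le2\ell/q$. For $\theta:[0,1]\to[0,\ell]$, put
\[
\tilde X_i(u):=(1-\eta_i)(U_i-3)+\eta_i\big(\theta(u)-\ell U_i\big).
\]
These variables take values in $[-3,-2]\cup[-\frac12,\frac12]$ and have densities bounded by one. The state $\eta_i$ can be read off from the observation. Hence $X_i$ and $\tilde X_i(v)$ are Markov chains whose transition distribution functions, as functions of the current state, are constant on each of the two intervals. Linear interpolation over $[-2,-1]$ gives $1$-Lipschitz versions.

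Let $k\ge1$. For $X_i\ne X_i^{*(i-k)}$ it is necessary that $\eta_{i-k}$ differs from its coupled version, which has probability at most $4\ell/q$. It is also necessary that $V_j>1/q$ for $i-k<j\le i$, an independent event. Thus
\[
\delta^X_{2s}(k)^{2s}\le16\,\frac\ell q\,e^{-k/q}\le C\ell q^\beta k^{-\beta-1}=C\ell q^\beta k^{-2s\alpha}.
\]
So Assumption \ref{ass}(iii) holds for $q:=c_1\ell^{-1/\beta}$ with a small constant $c_1$, and $q\ge1$ if $\ell$ is small.

We compare
\[
\theta_0(u):=0\qquad\text{and}\qquad\theta_1(u):=\ell\Big(1-\frac{|u-v|}h\Big)_+,\quad h:=C_X^{-1/\varsigma}\ell^{1/\gamma}.
\]
In both cases,
\[
\|\tilde X_i(u)-\tilde X_i(u')\|_p=\ell^{1/p}|\theta(u)-\theta(u')|\le\ell^{1+1/p}h^{-\varsigma}|u-u'|^\varsigma=C_X|u-u'|^\varsigma .
\]
Hence both models belong to $\sP_n^\circ$. The value $G(0,v)$ is $1$ under $\theta_0$ and $1-\ell$ under $\theta_1$. The two samples coincide unless $\eta_i=1$ for some $i$ with $|\frac in-v|<h$. There are at most $2nh+1$ such indices, and they are consecutive, so this event has probability at most
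\[
\ell+2nh\,\frac\ell q\le\ell+Cn\ell^a.
\]
For $\ell:=c_2n^{-1/a}$ with small $c_2$ and large $n$, this is at most $\frac12$. The two-point argument gives the lower bound $cn^{-1/a}$.

\emph{Step 2: two families of independent observations.} For $0\le\theta\le\frac14$, define distribution functions on $[-\frac12,\frac12]$ by
\[
F^{(1)}_\theta(x):=\tfrac12+x+\theta(1-2|x|),\qquad F^{(2)}_\theta(x):=\tfrac12+x+\big(\theta-\tfrac{|x|}2\big)_+.
\]
Their densities lie in $[\frac12,\frac32]$, and $F_\theta^{(m)}(0)=\frac12+\theta$. Since $|F^{(m)}_\theta-F^{(m)}_{\theta'}|\le|\theta-\theta'|$, the quantile functions satisfy $|Q^{(m)}_\theta-Q^{(m)}_{\theta'}|\le2|\theta-\theta'|$. For $m=2$ and $\theta'\le\theta$, they coincide outside an interval of length $4\theta$, so that
\[
\big\|Q^{(2)}_\theta(U_i)-Q^{(2)}_{\theta'}(U_i)\big\|_p\le2(4\theta)^{1/p}(\theta-\theta')\le2\cdot4^{1/p}\big(\theta^{1+1/p}-(\theta')^{1+1/p}\big).
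\]
Put $\lambda_1:=\varsigma$ and $\lambda_2:=\gamma$, and note that $\gamma(1+\frac1p)=\varsigma$. Let $g:[0,1]\to[0,1]$ be $1$-Lipschitz. Then $|g(u)^\varsigma-g(u')^\varsigma|\le|u-u'|^\varsigma$. Hence, for a small constant $c_0$, the model
\begin{equation}
\tilde X_i(u):=Q^{(m)}_{\theta(u)}(U_i),\qquad\theta(u):=c_0\,g(u)^{\lambda_m},\label{indep}
\end{equation}
belongs to $\sP_n^\circ$ for $m=1,2$.

We compare $g=0$ with $g(u)=(h-|u-v|)_+$, where $h:=n^{-1/(2\lambda_m+1)}$. The values of $G(0,v)$ differ by $c_0n^{-\lambda_m/(2\lambda_m+1)}$. The indicators $\Ii_{\{X_i\le0\}}$ are independent with means $\frac12$ and $\frac12+\theta(\frac in)$, respectively. The Kullback--Leibler divergence of their second joint law from the first is at most
\[
4\sum_{i=1}^n\theta(\tfrac in)^2\le4(2nh+1)c_0^2h^{2\lambda_m}\le12c_0^2 .
\]
By Pinsker's inequality, the total variation distance is at most $\frac12$ if $c_0$ is small. So the two-point argument applies to every function of the indicators.

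For $m=1$, the likelihood ratio of the full sample is a function of the indicators, so the same distance bound holds for the full sample. This gives the lower bound $cn^{-\varsigma/(2\varsigma+1)}$ for all estimators and completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_edf}]
By \eqref{decomp} and Lemma \ref{lem_biasvar}, $\E\|\hat G_{n,h}-G\|_\infty\le C(h^\gamma+(nh)^{-1/2})$, which gives the upper bound. The lower bound for type (a) is Step 2 above with $m=2$.

Let $T$ be of type (b), and let $\sR>0$ be its maximal risk over $\sP_n^\circ$. We may assume $\sR\le\frac1{16}$. In every model of $\sP_n^\circ$, $|\E T-G(0,v)|\le\sR$. Consider \eqref{indep} with $m=2$ and $g(u)=|u-v|$, and the i.i.d.\ model with distribution function $\sum_iw_iF^{(2)}_{\theta(i/n)}$. Both lie in $\sP_n^\circ$, and $T$ has the same mean in both. Comparing the values of $G(0,v)$ yields
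\[
c_0\sum_{i=1}^nw_i\big|\tfrac in-v\big|^\gamma\le2\sR .
\]
Thus the indices with $|\frac in-v|\le h:=(4\sR/c_0)^{1/\gamma}$ carry at least half of the weight. By the Cauchy--Schwarz inequality, $\sum_iw_i^2\ge\frac1{4(2nh+1)}$.

Next, consider the i.i.d.\ models with distribution functions $F_0^{(1)}$ and $F^{(1)}_{1/4}$. The two means of $T$, and hence of $\Phi(X_1)$, differ by at least $\frac14-2\sR\ge\frac18$. The densities differ by at most $\frac12$. In the first model, $\xi_i:=\Phi(X_i)-\E\Phi(X_i)$ therefore satisfies $\E|\xi_i|\ge\frac14$. The inequalities of Marcinkiewicz--Zygmund and Jensen give
\[
2\sR\ge\E\Big|\sum_iw_i\xi_i\Big|\ge c\,\E\Big(\sum_iw_i^2\xi_i^2\Big)^{1/2}\ge\frac c4\Big(\sum_iw_i^2\Big)^{1/2}.
\]
Hence $\sR^2(1+n\sR^{1/\gamma})\ge c$, which implies $\sR\ge cn^{-1/(2+1/\gamma)}$.
\end{proof}

\subsection{Proofs of Section \ref{sec_max}}
\label{app_max}

\begin{lem}\label{lem_coupling}
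Let $X,X'$ be real random variables, where $X'$ has an $L$-Lipschitz distribution function. For disjoint intervals $I_k=(y_k,z_k]\cap\R$, $k=1,\dots,M$,
\[
\sum_{k=1}^M\big(\IP(X\in I_k)-\IP(X'\in I_k)\big)^2\le(16L+4)\,\E\big[1\wedge|X-X'|\big].
\]
\end{lem}

\begin{proof}
Let $\Omega_0:=\{|X-X'|\le1\}$ and $\Delta(x):=\IP(X\le x,\Omega_0)-\IP(X'\le x,\Omega_0)$. The function $\Delta$ is right-continuous, has bounded variation and vanishes at $\pm\infty$. Moreover,
\[
\int|\Delta(x)|\,dx\le\E\big[|X-X'|\Ii_{\Omega_0}\big],\qquad\Delta(z)-\Delta(y)\ge-L(z-y)\quad(y<z).
\]
For $\ell>0$, the function $f:=A_\ell\Delta$ is absolutely continuous with an integrable derivative $f'\ge-L$. It vanishes at $\pm\infty$ and satisfies $\int|f|\le\int|\Delta|$. The derivative $(f|f|)'=2|f|f'$ has integral zero, and its negative part is at most $2L|f|$. The total variation of $f|f|$ is therefore at most $4L\int|\Delta|$. For real $b,b'$ we have $(b-b')^2\le2\big|\,b|b|-b'|b'|\,\big|$. Thus
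\[
\sum_k\big(f(z_k)-f(y_k)\big)^2\le8L\,\E\big[|X-X'|\Ii_{\Omega_0}\big].
\]
Letting $\ell\to0$ gives the same bound with $\Delta$ in place of $f$.

The remaining terms $b_k:=\IP(X\in I_k,\Omega_0^c)-\IP(X'\in I_k,\Omega_0^c)$ satisfy $\sum_kb_k^2\le\sum_k|b_k|\le2\IP(\Omega_0^c)$. The claim follows from $(b+b')^2\le2b^2+2b'^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_forecast}]
Let $(\eps_j^*)$ be an independent copy of $(\eps_j)$. Define $X'$ by replacing $\eps_j$ with $\eps_j^*$ in $X_i$ for all $j\le i-m$. Define $X^{[k]}$ by doing so only for $i-k\le j\le i-m$, so that $X^{[m-1]}=X_i$. The pair $(X^{[k-1]},X^{[k]})$ has the law of $(X_i,X_i^{*(i-k)})$.

The arguments of $X^{[k]}$ and $X'$ share their first $k+1$ entries. The martingale convergence theorem, applied to $\arctan J_{i,n}$, therefore shows that $X^{[k]}\to X'$ in probability. Since $1\wedge|x-y|$ is a metric which is bounded by $|x-y|^{2s}$,
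\[
\E\big[1\wedge|X_i-X'|\big]\le\sum_{k\ge m}\delta_{2s}^X(k)^{2s}\le Cm^{-\beta}.
\]
The variable $X'$ is independent of $\sA_{i-m}$ and has distribution function $G_i$. We apply Lemma \ref{lem_coupling} to $(X_i,X')$ conditionally on $\sA_{i-m}$ and take expectations.
\end{proof}

In the following, $|\cdot|_\nu$ is the $\ell^\nu$ norm on $\R^M$.

\begin{lem}\label{lem_block}
Let $2\le\nu<\infty$, let $m\ge1$ be an integer and let $(\sF_i)_{i\in\Z}$ be a filtration. Let $Z_i$, $i\in W$, be finitely many bounded $\sF_i$-measurable vectors in $\R^M$ with $\E[Z_i|\sF_{i-m}]=0$. Put $R_k:=\sum_iZ_{ik}^2$. Then, with $C_\nu$ depending only on $\nu$,
\[
\E\Big|\sum_iZ_i\Big|_\infty^2\le C_\nu\,m\,\Big(\E\max_kR_k\Big)^{1-2/\nu}\Big(\E\sum_kR_k\Big)^{2/\nu}.
\]
\end{lem}

\begin{proof}
Let $H_b$ be the sum of the $Z_i$ with $bm<i\le(b+1)m$. It is $\sF_{(b+1)m}$-measurable, and $\E[H_b|\sF_{(b-1)m}]=0$. So the $H_b$ with even $b$ are martingale differences, and so are those with odd $b$.

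The space $\ell^\nu$ has the UMD property \cite[Section 4.2]{HNVW}: changing the signs of martingale differences changes the expected squared norm of their sum by at most a factor which depends only on $\nu$. We average over random signs and use Jensen's inequality and then Khintchine's inequality in each coordinate. For each of the two subsequences, this gives
\[
\E\Big|\sum_bH_b\Big|_\nu^2\le C_\nu\,\E\Big(\sum_k\Big(\sum_bH_{bk}^2\Big)^{\nu/2}\Big)^{2/\nu}.
\]
Now $\sum_bH_{bk}^2\le mR_k$ and $(\sum_kR_k^{\nu/2})^{2/\nu}\le(\max_kR_k)^{1-2/\nu}(\sum_kR_k)^{2/\nu}$. H\"older's inequality completes the proof.
\end{proof}

The next lemma uses a dyadic decomposition by conditional expectations, in the spirit of \cite{PU}. The variance term $\max_kR_k$ is bounded in terms of the quantity we want to estimate, which avoids any smoothness condition on conditional variances.

\begin{lem}\label{lem_grid}
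In the setting of Theorem \ref{thm_modulus}, let $N^{-\beta/(1+\beta)}\le\ell\le1$. Let $I_1,\dots,I_M$ be disjoint intervals with $\sum_{i\in W}\IP(X_i\in I_k)\le N\ell$ for each $k$. Then
\[
\E\max_k\Big|\sum_{i\in W}w_i\big(\Ii_{\{X_i\in I_k\}}-\IP(X_i\in I_k)\big)\Big|\le C\sqrt{N\ell^{1-1/\beta}}.
\]
\end{lem}

\begin{proof}
Let $Y_i:=(\Ii_{\{X_i\in I_k\}})_{k\le M}$. For integers $t\ge0$, put
\[
Y_i^{(t)}:=\E[Y_i\mid\sA_{i-2^t+1}],\qquad Z_i^{(t)}:=Y_i^{(t)}-Y_i^{(t+1)}.
\]
Then $Y_i^{(0)}=Y_i$. By orthogonality and Lemma \ref{lem_forecast} (and $|Y_i|_2\le1$ for $t=0$),
\begin{equation}
\E|Z_i^{(t)}|_2^2\le\E|Y_i^{(t)}-\E Y_i|_2^2\le C2^{-t\beta}.\label{zbound}
\end{equation}
In particular, $Y_i^{(t)}-\E Y_i=\sum_{t'\ge t}Z_i^{(t')}$ in $L^2$. We bound
\[
\Gamma:=\sup_{t\ge0}\ \sup_{|w_i|\le1}\E\Big|\sum_{i\in W}w_i\big(Y_i^{(t)}-\E Y_i\big)\Big|_\infty,
\]
which is finite since it is at most $N$.

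The entries of $Y_i^{(t)}$ lie in $[0,1]$, so $(Z_{ik}^{(t)})^2\le Y_{ik}^{(t)}+Y_{ik}^{(t+1)}$. For $R_k^{(t)}:=\sum_{i\in W}(Z_{ik}^{(t)})^2$, this inequality and \eqref{zbound} give
\[
\E\max_kR_k^{(t)}\le2(N\ell+\Gamma),\qquad\E\sum_kR_k^{(t)}\le CN2^{-t\beta}.
\]
Lemma \ref{lem_block} with $\sF_i=\sA_{i-2^t+1}$ and $m=2^t$ yields, for $\nu\in\{2,4\beta\}$,
\begin{equation}
\E\Big|\sum_{i\in W}w_iZ_i^{(t)}\Big|_\infty\le C2^{t/2}(N\ell+\Gamma)^{1/2-1/\nu}\big(N2^{-t\beta}\big)^{1/\nu}.\label{tbound}
\end{equation}

Let $q:=\ell^{-1/\beta}$. For $2^t\le q$ we take $\nu=4\beta$. The right-hand side of \eqref{tbound} is then proportional to $2^{t/4}$. Since $q^{1/4}=q^{1/2}\ell^{1/\nu}$, the sum over these $t$ is at most
\[
Cq^{1/2}(N\ell)^{1/\nu}(N\ell+\Gamma)^{1/2-1/\nu}\le C\sqrt{q(N\ell+\Gamma)}.
\]
For $2^t>q$ we take $\nu=2$. Since $\beta>1$, the sum over these $t$ is at most $C\sqrt{Nq^{1-\beta}}=C\sqrt{qN\ell}$.

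Altogether $\Gamma\le C\sqrt{q(N\ell+\Gamma)}$, and hence $\Gamma\le C(q+\sqrt{qN\ell})$. The lower bound on $\ell$ means that $q\le N\ell$. So $\Gamma\le C\sqrt{qN\ell}=C\sqrt{N\ell^{1-1/\beta}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_modulus}]
Let $\ell_*:=N^{-\beta/(1+\beta)}$. Since $(N\ell_*^{1-1/\beta})^{1/2}=N\ell_*=N^{1/(1+\beta)}$, we may assume $\ell\ge\ell_*$. Let $j_0\le j_1$ be the largest integers with $2^{-j_0}\ge\ell$ and $2^{-j_1}\ge\ell_*$.

The function $\bar G$ is continuous. Put $z(t):=\min\{x:\bar G(x)=t\}$ for $0<t<1$, and $z(0):=-\infty$, $z(1):=\infty$, $S(\pm\infty):=0$. The points $z(k2^{-j})$ divide $\R$ into $2^j$ cells of $\bar G$-mass $2^{-j}$. By Lemma \ref{lem_grid}, the variables
\[
M_j:=\max_{0\le k<2^j}\big|S\big(z((k+1)2^{-j})\big)-S\big(z(k2^{-j})\big)\big|
\]
satisfy $\E M_j\le C(N2^{-j(1-1/\beta)})^{1/2}$ for $j\le j_1$. The same holds for $M_j^+$, which is defined like $M_j$ with all weights equal to one.

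Let $\pi_jx:=z(k2^{-j})$ with $k=\lfloor2^j\bar G(x)\rfloor\wedge(2^j-1)$. The points $\pi_{j-1}x$ and $\pi_jx$ are equal or neighbors on level $j$. If $|\bar G(x)-\bar G(y)|\le\ell$, then $\pi_{j_0}x$ and $\pi_{j_0}y$ are equal or neighbors on level $j_0$. Finally, $(\pi_{j_1}x,x]$ lies in a cell $I$ of level $j_1$, so that
\[
|S(x)-S(\pi_{j_1}x)|\le\sum_{i\in W}\big(\Ii_{\{X_i\in I\}}+\IP(X_i\in I)\big)\le M_{j_1}^++2N2^{-j_1}.
\]
The supremum in the theorem is thus at most $2\sum_{j=j_0}^{j_1}M_j+2M_{j_1}^++8N\ell_*$. Taking expectations and summing the geometric series proves the first claim. The second follows with $\ell=1$ and $y\to-\infty$.
\end{proof}

\subsection{Proofs of Section \ref{sec_clt}}

\begin{proof}[Proof of Theorem \ref{thm_clt}]
(i) Let $W:=\{i:|\frac in-v|\le\frac h2\}$. By \eqref{indic}, $\|\bar G-G\|_\infty\to0$. Since $\beta>1$, Theorem \ref{thm_modulus} gives
\[
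\limsup_{n\to\infty}\sqrt{nh}\,\E\sup_{|G(x)-G(y)|\le\ell}|\zeta_h(x)-\zeta_h(y)|\le C\ell^{(1-1/\beta)/2}.
\]
This is asymptotic equicontinuity with respect to the totally bounded pseudometric $|G(x)-G(y)|$. By \cite[Theorems 1.5.4 and 1.5.7]{VW}, it remains to prove convergence of the finite-dimensional distributions. Let $f$ be a finite linear combination of indicators of half-lines $(-\infty,x]$. In the rest of part (i), constants may depend on $f$.

For $i=\lceil nv\rceil$, the pair $(X_i,X_i^{*(i-k)})$ converges in law to the corresponding pair for $\tilde X_0(v)$. By Fatou's lemma, $\tilde X_i(v)$ satisfies Assumption \ref{ass}(iii), so Lemma \ref{lem_forecast} applies to it as well. Let $\xi_i$ be the centered version of either $f(\tilde X_i(v))$ or $f(X_i)-f(\tilde X_i(v))$. In both cases, $\|\E[\xi_i|\sA_{i-m}]\|_2\le Cm^{-\beta/2}$. The dyadic decomposition from the proof of Lemma \ref{lem_grid}, together with Lemma \ref{lem_block} for $M=1$ and $\nu=2$, gives for any real weights
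\begin{equation}
\frac1{\sqrt{nh}}\Big\|\sum_{i\in W}w_i\xi_i\Big\|_2\le C\max_{i\in W}|w_i|\cdot\sum_{t\ge0}2^{t/2}\Big(2^{-t\beta/2}\wedge\max_{i\in W}\|\xi_i\|_2\Big).\label{l2}
\end{equation}
For the second choice of $\xi_i$, the series tends to zero by \eqref{indic} and dominated convergence. We may thus replace $X_i$ by $\tilde X_i(v)$.

Now take the first choice of $\xi_i$, and let $P_0:=\E[\cdot|\sA_0]-\E[\cdot|\sA_{-1}]$. Then
\[
\sum_{k\ge m}\|P_0\xi_k\|_2^2=\|\E[\xi_m|\sA_0]\|_2^2\le Cm^{-\beta}.
\]
The Cauchy--Schwarz inequality on dyadic blocks shows that $\sum_{k\ge0}\|P_0\xi_k\|_2<\infty$. This is Hannan's condition \cite{Han,DMV}. For a centered square-integrable causal Bernoulli shift, it implies that $\Sigma:=\sum_{k\in\Z}\Cov(\xi_0,\xi_k)$ converges absolutely, and that the rescaled partial sum process converges to a Brownian motion with variance $\Sigma$. By stationarity,
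\[
\frac1{\sqrt{nh}}\sum_{i\in W}K_0\Big(\frac{i/n-v}h\Big)\xi_i\dto N\Big(0,\Sigma\int K_0(t)^2dt\Big)
\]
for every step function $K_0$ on $[-\frac12,\frac12]$. Uniform approximation and \eqref{l2} extend this to $K$. The Cram\'er--Wold device completes the proof of (i).

(ii) The first claim follows from (i), \eqref{decomp} and Lemma \ref{lem_biasvar}. For the second, take \eqref{indep} with $m=2$ and $g(u)=|u-v|$, so that $J$ does not depend on $n$. Then
\[
\E\hat G_{n,h}(0,v)-G(0,v)=c_0h^\gamma\Big(\int K(t)|t|^\gamma dt+o(1)\Big)+O\Big(\frac1{nh}\Big),
\]
and the integral is positive for $K\ge0$. If $nh^{1+2\gamma}\not\to0$, then $\sqrt{nh}$ times this bias has a subsequential limit in $(0,\infty]$. In view of (i), this rules out \eqref{goal}.

(iii) By \eqref{sum_e}, $(nh_0)^{-1/2}=e_0\le C\bar r_n$, and hence $h/h_0\to0$. Let $k=k(n)$ be the largest $j\le j_n$ with $h_j\ge h$. By \eqref{h_geom}, $k\to\infty$. The terms with $j\le k$ in the definition of $\check G_{n,h}$ add up to $A_{\ell_k}\hat G_{n,h}$. Therefore
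\begin{align*}
\check G_{n,h}-G-\zeta_h&=(A_{\ell_k}\zeta_h-\zeta_h)+A_{\ell_k}(\E\hat G_{n,h}-G)\\
&\qquad+\sum_{k<j\le j_n}D_j(\hat G_{n,h_j}-G)+(A_{\ell_{j_n}}G-G).
\end{align*}
We bound the expected supremum norms of the four terms. The first is $o((nh)^{-1/2})$ by \eqref{var}, since $\ell_k\to0$. The second is at most $Ce_k+C/(nh)$ by Lemma \ref{lem_biasvar}, since $h\le h_k$. The third is at most $C\sum_je_j$ by \eqref{level}, and the fourth is at most $2L_Gr_n$. By \eqref{sum_e} and $\sqrt{nh}\,\bar r_n\to0$, we obtain $\sqrt{nh}\,\E\|\check G_{n,h}-G-\zeta_h\|_\infty\to0$. The claim now follows from (i).
\end{proof}

\end{document}
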